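# Wild refitting bounds from a race of exponential clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wainwright's wild optimism bound controls the optimism of a constrained least-squares estimate by refitting the method on sign-flipped residuals. We give a short proof that invokes no concentration theorem. The argument compares the true noise directly with its sign-flipped copy. Its only nonlinear estimate comes from an elementary fact: the minimum of two independent exponential variables is exponential, and the rates add. With the same deviation term as in the original theorem, the failure probability improves from $4e^{-t^2}$ to $e^{-2t^2}$. The companion bound on the estimation error follows, with its stated constants, from a union bound.

## 1 Introduction

A fitted predictor tends to look better on its training data than it really is. For responses $y=f^*+w$ at $n$ fixed design points, this effect is measured by the identity
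$$
\|\hat f-f^*\|_n^2=\|y-\hat f\|_n^2-\|y-f^*\|_n^2+2\langle w,\hat f-f^*\rangle_n .
$$
The last inner product is the *optimism* of the estimate $\hat f$. Wainwright [13] showed how to bound it by flipping the signs of the residuals at random and running the prediction method again. This note gives an elementary proof of that guarantee.

### 1.1 Methods for analyzing the wild refit

The proof of Theorem 1 in [13] passes through four lemmas. It moves from the optimism to one expected supremum, then to a second expected supremum, and then back to an observed one. Four deviation bounds are needed along the way, all taken from the concentration theorem for convex Lipschitz functions. Three more lemmas yield Theorem 2 of that paper. Hu and Simchi-Levi have extended the procedure to other losses [4, 5], using intermediate processes of the same kind, and to subsampled refits [6].

The concentration theorem, due to Talagrand [12], is the substantial ingredient, and [13] uses both of its tails. Its standard proofs proceed in one of three ways:

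- induction on a convex distance or a convex infimum convolution [10, 11, 12];
- the entropy method [7];
- transportation inequalities [8], of which [9] gives a recent account for Rademacher processes.

We draw instead on work that bounds partition functions by randomly perturbed optimization [1, 2, 3].

### 1.2 Contributions

Our proof has the following features.

(a) It is complete in itself. It uses no lemma of [13], and the concentration estimate that it needs is proved here in half a page.

(b) It involves one tail event and no expected suprema, so upper and lower deviations are never treated separately.

(c) Its only induction is an interchange of a minimum and an expectation. No convexity has to be carried through it, and no parameter has to be optimized.

Several ingredients are borrowed. From [13] we take the conditioning on noise magnitudes, the inclusion of one ball in another, the extremal property of the refit, and the geometric grid used for Theorem 2. Inequalities for two independent copies, such as Lemma 2 below, go back to Maurey [10], and we claim no novelty for its statement. Inequality (10) is the case $\alpha=1$ of a bound of Balog et al. [1, Section 3.1], who build on Hazan and Jaakkola [3]. Barvinok and Samorodnitsky [2] used related random weights for counting.

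The step that we have not seen elsewhere is to *use the winners of the exponential races as the Rademacher vector*. This turns the partition function bound into a concentration inequality.

**Organization:** Section 2 fixes the notation, and Section 3 states the two guarantees. Section 4 contains the proofs, and Section 5 some closing remarks. An appendix, not needed for the proofs, explains why the radius in Theorem 1 is fixed in advance.

## 2 Problem set-up

### 2.1 Constrained least squares and optimism

Since the design is fixed, we identify a function with its vector of values in $\mathbb R^n$. We write $\langle f,g\rangle_n=\frac1n\sum_i f_ig_i$ and $\|f\|_n^2=\langle f,f\rangle_n$. Products and absolute values of vectors are taken coordinatewise.

As in the analysis of [13], the penalty is the indicator of a constraint. Let $\mathcal C\subset\mathbb R^n$ be the set of feasible fits, and let the method be a measurable selection
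$$
\mathcal M(z)\in\arg\min_{f\in\mathcal C}\|z-f\|_n^2 .
$$
We need only that minimizers exist, as they do for compact $\mathcal C$. Convexity is not assumed. Put
$$
\hat f=\mathcal M(y),\qquad f^\dagger=\mathcal M(f^*),\qquad \hat r=\|\hat f-f^\dagger\|_n,\qquad \mathrm{Opt}^\star(\hat f)=\langle w,\hat f-f^*\rangle_n .
$$

### 2.2 The wild refit

Let $\tilde f$ be any pilot estimate, with residuals $\tilde w=y-\tilde f$. Let $\varepsilon$ be uniform on $\{\pm1\}^n$ and independent of the data. At noise scale $\rho>0$, the wild refit and its wild optimism are
$$
f^\diamond_\rho=\mathcal M(\hat f+\rho\,\varepsilon\tilde w),\qquad
\widetilde{\mathrm{Opt}}{}^\diamond(f^\diamond_\rho)=\langle\varepsilon\tilde w,f^\diamond_\rho-\hat f\rangle_n .
$$

## 3 Non-asymptotic guarantees

### 3.1 Assumptions and wild complexity

Both theorems use the first of the following conditions. Only Theorem 2 uses the second.

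**Noise condition:** The variables $w_1,\dots,w_n$ are independent, and each is symmetric about zero.

**Firm non-expansiveness:** For all $z\in\mathbb R^n$, we have $\|\mathcal M(f^*+z)-f^\dagger\|_n^2\le\langle z,\mathcal M(f^*+z)-f^\dagger\rangle_n$.

Write $\mathbb B_s(g)=\{f\in\mathcal C:\|f-g\|_n\le s\}$. The wild complexity and the pilot error at radius $s$ are
$$
W_n(s)=\sup_{f\in\mathbb B_s(\hat f)}\langle\varepsilon\tilde w,f-\hat f\rangle_n,\qquad
A_n(s)=\sup_{f\in\mathbb B_s(\hat f)}\langle\varepsilon(\tilde f-f^*),f-\hat f\rangle_n .
$$
Both are non-negative and non-decreasing in $s$.

### 3.2 Bounding the optimism

The main result is Theorem 1 of [13], with a smaller failure probability.

> **Theorem 1 (Wild optimism bound).** Assume the noise condition, and fix $r,t>0$. With probability at least $1-e^{-2t^2}$, the following holds. If $\hat r\le r$, then every $\rho>0$ with $\|f^\diamond_\rho-\hat f\|_n=2r$ satisfies
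> $$
> \mathrm{Opt}^\star(\hat f)\le\widetilde{\mathrm{Opt}}{}^\diamond(f^\diamond_\rho)+A_n(2r)+\big\{3r+\|f^\dagger-f^*\|_n\big\}\frac{2\|w\|_\infty t}{\sqrt n}. \tag{1}
> $$

The proof occupies Sections 4.1 and 4.2.

**Dependence on the data:** The scale $\rho$ and the pilot $\tilde f$ may depend on the data and the signs in any way. The radius $r$ is non-random, as it is in the proof in [13], which applies concentration on a fixed ball. Under the noise condition alone this restriction cannot be dropped (see the appendix). However, a union bound lets the data choose $r$ from any fixed list of at most $4e^{t^2}$ values, at the original confidence level $1-4e^{-t^2}$.

### 3.3 Bounding the estimation error

The same argument yields Theorem 2 of [13]. We display the radius in the pilot error, which is the one used in the proof given there.

> **Theorem 2 (Estimation error bound).** Assume the noise condition and firm non-expansiveness. Fix $t\ge3$ and put $c=2+\frac1t$. With probability at least $1-2e^{-t^2}$,
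> $$
> \hat r^2\le\max\Big\{W_n(c\hat r),\frac{t^4}{n}\Big\}+\frac{6\|w\|_\infty}{t}\hat r^2+A_n(c\hat r). \tag{2}
> $$
> If $\mathcal C$ is convex, then on the same event, every $\rho>0$ with $r^\diamond_\rho:=\|f^\diamond_\rho-\hat f\|_n>0$ satisfies
> $$
> \hat r^2\le\max\Big\{(r^\diamond_\rho)^2,\ \frac{\hat r}{r^\diamond_\rho}W_n(cr^\diamond_\rho),\ \frac{t^4}{n}\Big\}+\frac{6\|w\|_\infty}{t}\hat r^2+A_n(c\hat r). \tag{3}
> $$

We prove this in Section 4.3.

## 4 Proofs

Throughout, $\sigma=\|w\|_\infty/\sqrt n$.

### 4.1 Proof of Theorem 1

Both theorems rest on one comparison.

**Lemma 1.** *Assume the noise condition. Fix $r,u>0$ and $g\in\mathbb R^n$, and put $b=\|f^\dagger-g\|_n$. With probability at least $1-e^{-u^2/2}$, the inequality $\hat r\le r$ implies that, for every pilot,*
$$
\langle w,\hat f-g\rangle_n\le W_n(r+\hat r)+A_n(r+\hat r)+(3r+b)\,\sigma u . \tag{4}
$$

Apply the lemma with $g=f^*$ and $u=2t$. Since $r+\hat r\le2r$, it remains to check that $W_n(2r)\le\widetilde{\mathrm{Opt}}{}^\diamond(f^\diamond_\rho)$.

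Any $f\in\mathbb B_{2r}(\hat f)$ is at least as far from $\hat f+\rho\varepsilon\tilde w$ as $f^\diamond_\rho$ is. Expanding the two squared distances gives
$$
2\rho\,\langle\varepsilon\tilde w,f-f^\diamond_\rho\rangle_n\le\|f-\hat f\|_n^2-\|f^\diamond_\rho-\hat f\|_n^2\le0 .
$$
So $f^\diamond_\rho$ attains the supremum defining $W_n(2r)$, and (1) follows. ∎

### 4.2 Auxiliary lemmas for Theorem 1

To prove Lemma 1, we compare the values of a supremum at two independent sign vectors.

**Lemma 2.** *Let $F(z)=\sup_{v\in V}\sum_i v_iz_i$, where $V\subset\mathbb R^n$ is non-empty and $\sum_i v_i^2\le L^2$ for all $v\in V$. If $\xi,\xi'$ are independent and uniform on $\{\pm1\}^n$, then*
$$
\mathbb E\,e^{F(\xi)-F(\xi')}\le e^{2L^2}.
$$

#### 4.2.1 Proof of Lemma 1

Set $w'=\varepsilon w$ and $\Delta=(\hat f-f^\dagger)\mathbf 1\{\hat r\le r\}$, and define the non-random function
$$
Z(z)=\sup_{f\in\mathbb B_r(f^\dagger)}\langle z,f-f^\dagger\rangle_n .
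$$
Suppose that $\hat r\le r$. Then $\hat f\in\mathbb B_r(f^\dagger)$, so
$$
\langle w,\hat f-g\rangle_n\le Z(w)+\langle w,f^\dagger-g\rangle_n .
$$
Moreover, $w'=\varepsilon\tilde w+\varepsilon(\tilde f-f^*)$ and $\mathbb B_r(f^\dagger)\subset\mathbb B_{r+\hat r}(\hat f)$, so
$$
W_n(r+\hat r)+A_n(r+\hat r)\ge\sup_{f\in\mathbb B_r(f^\dagger)}\langle w',f-\hat f\rangle_n=Z(w')-\langle w',\Delta\rangle_n .
$$
Subtracting, we see that (4) holds unless
$$
\underbrace{Z(w)-Z(w')}_{S}+\underbrace{\langle w,f^\dagger-g\rangle_n+\langle w',\Delta\rangle_n}_{U}>(3r+b)\,\sigma u . \tag{5}
$$

We bound the probability of (5) conditionally on $|w|$. We may assume $\sigma>0$, since otherwise $S=U=0$. By the noise condition, $w=|w|\xi$ and $w'=|w|\xi'$, where $\xi$ and $\xi'=\varepsilon\xi$ are independent uniform sign vectors.

Let $\lambda>0$. For $f\in\mathbb B_r(f^\dagger)$, the vector $\lambda|w|(f-f^\dagger)/n$ has Euclidean norm at most $\lambda\sigma r$. Lemma 2 therefore gives
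$$
\mathbb E\,e^{\lambda S}\le e^{\lambda^2\sigma^2(2r)^2/2}. \tag{6}
$$
For a fixed vector $h$, the inequality $\cosh x\le e^{x^2/2}$ gives $\mathbb E\,e^{\lambda\langle w,h\rangle_n}\le e^{\lambda^2\sigma^2\|h\|_n^2/2}$, and likewise for $w'$. The vector $\Delta$ is a function of $w$, and $\|\Delta\|_n\le r$. Averaging first over $\xi'$ and then over $\xi$, we obtain
$$
\mathbb E\,e^{\lambda U}\le e^{\lambda^2\sigma^2(r^2+b^2)/2}\le e^{\lambda^2\sigma^2(r+b)^2/2}. \tag{7}
$$
With $\theta=2r/(3r+b)$, convexity of the exponential combines (6) and (7) into
$$
\mathbb E\,e^{\lambda(S+U)}\le\theta\,\mathbb E\,e^{\lambda S/\theta}+(1-\theta)\,\mathbb E\,e^{\lambda U/(1-\theta)}\le e^{\lambda^2\sigma^2(3r+b)^2/2}.
$$
By Markov's inequality with $\lambda=u/\{\sigma(3r+b)\}$, the event (5) has probability at most $e^{-u^2/2}$. ∎

#### 4.2.2 Proof of Lemma 2

Give each coordinate $i$ two clocks, which ring at times $T_i(+1)$ and $T_i(-1)$. All $2n$ times are independent exponential variables with mean $2$. Rates add under a minimum, so for $p,q>0$,
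$$
\mathbb E\min\{p\,T_i(+1),\ q\,T_i(-1)\}=\frac{2}{1/p+1/q}, \tag{8}
$$
which is the harmonic mean of $p$ and $q$. Define
$$
M=\min_{z\in\{\pm1\}^n}\ e^{F(z)}\prod_{i=1}^nT_i(z_i).
$$
Since $\mathbb E\,e^{F(\xi)-F(\xi')}=\mathbb E\,e^{F(\xi)}\,\mathbb E\,e^{-F(\xi)}$, it suffices to show that
$$
e^{-2L^2}\,\mathbb E\,e^{F(\xi)}\ \le\ \mathbb E\,M\ \le\ \frac1{\mathbb E\,e^{-F(\xi)}} . \tag{9}
$$

**Proof of the upper bound in (9):** Let $\operatorname{hm}(G)$ denote the harmonic mean of a positive function $G$ on the cube. We claim that
$$
\mathbb E\min_z\ G(z)\prod_{i=1}^nT_i(z_i)\le\operatorname{hm}(G). \tag{10}
$$
For $n=1$ this is (8). For $n>1$, hold the last two clocks fixed and move the expectation over the others inside the minimum over $z_n$. By induction, the left side is at most
$$
\mathbb E\min_{z_n=\pm1}\ \operatorname{hm}\big(G(\cdot,z_n)\big)\,T_n(z_n),
$$
and this equals $\operatorname{hm}(G)$ by (8). Now take $G=e^F$.

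**Proof of the lower bound in (9):** Realize $\xi_i$ as the sign whose clock rings first in coordinate $i$, and let $\alpha_i<\beta_i$ be the two ringing times. By symmetry, $\xi$ is uniform and independent of the i.i.d. pairs $(\alpha_i,\beta_i)$.

Choose $v=v(\xi)$ in the closure of $V$ with $F(\xi)=\sum_iv_i\xi_i$. For every sign vector $z$,
$$
F(z)\ge\sum_iv_iz_i\ge F(\xi)-\sum_{i:\,z_i\ne\xi_i}2|v_i| .
$$
Since $T_i(z_i)$ equals $\alpha_i$ if $z_i=\xi_i$ and $\beta_i$ otherwise, it follows that
$$
M\ge e^{F(\xi)}\prod_{i=1}^n\min\{\alpha_i,\ e^{-2|v_i|}\beta_i\}. \tag{11}
$$

The mean of each factor can be read off from (8). Take $p=1$ and $q=e^{-s}$ with $s\ge0$. The minimum in (8) is $\min\{\alpha_i,q\beta_i\}$ if $\xi_i=+1$, and $q\alpha_i$ if $\xi_i=-1$. As $\mathbb E\,\alpha_i=1$, we get
$$
\mathbb E\min\{\alpha_i,q\beta_i\}=\frac{4q}{1+q}-q=q\,\frac{3-q}{1+q}\ \ge\ q\,e^{1-q}\ \ge\ e^{-s^2/2}.
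$$
The first inequality is $\frac{1+x}{1-x}\ge e^{2x}$ at $x=\frac{1-q}2\in[0,1)$. The second is $e^{-s}\le1-s+\frac{s^2}2$.

Given $\xi$, the factors in (11) are independent, and the $i$th has mean at least $e^{-2v_i^2}$. Hence $\mathbb E[M\mid\xi]\ge e^{F(\xi)-2L^2}$, and averaging over $\xi$ finishes the proof. ∎

### 4.3 Proof of Theorem 2

**Proof of the bound (2):** Put $\kappa=1+\frac1t\le\frac43$ and $r_m=\kappa^mt^2/\sqrt n$. For each $m\ge0$, apply Lemma 1 with $g=f^\dagger$, $r=r_{m+1}$ and $u=\sqrt2\,\kappa^mt$. Since $\kappa^{2m}\ge1+2m/t$, the total failure probability is at most
$$
\sum_{m\ge0}e^{-\kappa^{2m}t^2}\le e^{-t^2}\sum_{m\ge0}e^{-2mt}\le2e^{-t^2}.
$$

Suppose that none of these applications fails. If $\hat r\le r_0$, then $\hat r^2\le t^4/n$ and (2) holds. Otherwise choose $m$ with $r_m<\hat r\le r_{m+1}$. For this $m$ we have $r\le\kappa\hat r$ and $u=\sqrt{2n}\,r_m/t\le\sqrt{2n}\,\hat r/t$. Firm non-expansiveness and (4) give
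$$
\hat r^2\le\langle w,\hat f-f^\dagger\rangle_n\le W_n(c\hat r)+A_n(c\hat r)+3\sqrt2\,\kappa\,\frac{\|w\|_\infty}{t}\,\hat r^2 .
$$
Finally, $3\sqrt2\,\kappa\le4\sqrt2<6$.

**Proof of the bound (3):** The claim is immediate if $\hat r\le r^\diamond_\rho$. Otherwise let $\gamma=r^\diamond_\rho/\hat r\in(0,1)$. By convexity, the map $f\mapsto\hat f+\gamma(f-\hat f)$ sends $\mathbb B_{c\hat r}(\hat f)$ into $\mathbb B_{cr^\diamond_\rho}(\hat f)$. Therefore $\gamma W_n(c\hat r)\le W_n(cr^\diamond_\rho)$, and (3) follows from (2). ∎

## 5 Discussion

Given the noise magnitudes, the true noise and its sign-flipped version are independent and identically distributed. The wild optimism bound compares the same supremum at these two vectors. The race of clocks makes that comparison directly, by placing a single expectation between the two sides of (9).

Like the original theorems, our results concern fixed designs and constrained estimators, and they retain the pilot error. We do not know whether firm non-expansiveness would permit the random choice $r=\hat r$ in Theorem 1 with the same constants.

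## Appendix: Why the radius is fixed

We show that, under the noise condition alone, (1) with $r=\hat r$ and $t=2$ can fail with probability at least $\frac14>4e^{-4}$. Norms and inner products here are Euclidean, so both sides of (1) are multiplied by $n$.

**Construction:** Let $m=3200$, $a_k=10^k$ and $d_k=ma_k(a_k-1)$ for $1\le k\le K$. Take disjoint blocks of coordinates $I_k$ and $J_k$, of sizes $m$ and $d_k$. Let $C_k$ consist of the vectors that equal $a_k$ on $I_k$, have entries $\pm1$ on $J_k$, and vanish elsewhere. Add one more coordinate, with unit vector $e_0$, and set
$$
\mathcal C=[-D,D]\,e_0+\big(\{0\}\cup C_1\cup\dots\cup C_K\big),\qquad D=3\sqrt m\,a_K .
$$
Let $f^*=0$, so that $f^\dagger=0$. Let $w_0=0$, let the other noise entries be independent uniform signs, and use the pilot $\tilde f=y-e_0$.

**Left side of (1):** Write $S_k=\sum_{i\in I_k}w_i$. The maximum of $2\langle w,f\rangle-\|f\|^2$ over $C_k$ is $a_k(2S_k-m)$. For large $K$, some $S_k$ exceeds $m/2$ with probability at least $\frac12$. In that case $\hat f\in C_k$ for such an index $k$, and $R=\|\hat f\|$ lies in $[\sqrt m\,a_k,\sqrt{2m}\,a_k]$. The left side is
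$$
d_k+a_kS_k>d_k+\sqrt{m/8}\,R=d_k+20R .
$$

**Right side of (1):** The scale $\rho=2R$ gives the refit $\hat f+2R\varepsilon_0e_0$, at the required distance $2R$. Its wild optimism is $2R$, and the deviation term is $12R$.

The ball of radius $2R$ about $\hat f$ contains no point built from $C_j$ with $j>k$, since such points have norm above $3R$. For $f=0$, or $f\in C_j$ with $j<k$, we have $\langle\varepsilon w,f\rangle\le ma_k^2/100\le d_k$. The pilot error is therefore at most
$$
d_k+2R+a_k\Big|\sum_{i\in I_k}\varepsilon_iw_i\Big|+|\langle\varepsilon w,\hat f\rangle| .
$$
Given $w$, each of the last two terms has mean at most $R$, so their sum is at most $4R$ with probability at least $\frac12$. The right side of (1) is then at most $d_k+20R$, and the inequality fails.
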